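\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox}
\usepackage[margin=1in]{geometry}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\low}{\mathrm{low}}
\newcommand{\good}{\mathrm{good}}
\newcommand{\bad}{\mathrm{bad}}
\newcommand{\Select}{\textnormal{\textsc{Select}}}
\newcommand{\Fill}{\textnormal{\textsc{Fill}}}

\title{Replicable Medians and Thresholds from Nearly $\log^* N$ Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finding an approximate median was among the first problems studied under replicability, and its sample complexity has remained open. Over an ordered domain of size $N$, the answer is known to lie between roughly $\log^* N$ and $(\log^* N)^2$. The upper bound comes from a general reduction to differential privacy, which squares the number of samples. We close this gap. Up to polylogarithmic factors in $\log^* N/(\alpha\rho)$, the sample complexity of a $\rho$-replicable $\alpha$-approximate median is
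\[
\frac{\log^* N}{\alpha\rho^2}+\frac{1}{\alpha^2\rho^2}.
\]
The corresponding answers are $\log^* N/\rho^2$ for the interior point problem and $\log^* N/(\alpha\rho^2)$ for properly learning thresholds.

Our algorithm builds on the composition scheme of Banihashem et al.\ (2026): errors are added in squares under a distributional notion of stability, and correlated sampling is applied once at the end. We decompose the search for a single point into $O(\log^* N)$ adaptive selections. Some of them are expensive, but their average sample complexity is polylogarithmic. Our lower bounds combine Ramsey's theorem with a Fisher information argument and lose no logarithmic factors.
\end{abstract}

\section{Introduction}

An algorithm is \emph{replicable} if two executions that share their random bits, but draw separate samples, usually return exactly the same answer. When Impagliazzo, Lei, Pitassi, and Sorrell~\cite{ILPS22} introduced this notion, one of their main examples was the approximate median of a distribution on $\{0,\dots,N-1\}$. The empirical median is of no use here, since two independent samples may have no point in common. It is already nontrivial to agree on an \emph{interior point}, that is, on any point between the smallest and largest elements of the support.

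The algorithm of \cite{ILPS22} uses a number of samples exponential in $\log^* N$. Bun et al.~\cite{BGH23} showed that any differentially private algorithm with a finite output space can be made replicable at a quadratic cost, and used this to learn thresholds from $\tO((\log^* N)^3)$ samples. Applied to the nearly optimal private algorithm of Cohen, Lyu, Nelson, Sarl\'os, and Stemmer~\cite{CLN23}, their reduction gives $\tO((\log^* N)^2)$. This route can go no further, because private algorithms need $\Omega(\log^* N)$ samples~\cite{BNSV15,ALMM19}. The quadratic cost is necessary for several other tasks~\cite{BGH23,FLT26}, and Bun et al.\ ask for which natural problems a direct construction can avoid it. For ordered domains, this leaves the following question.

\begin{tcolorbox}[colback=gray!5,colframe=black!20]
\textbf{Question.} Can approximate medians, interior points, and thresholds be found replicably from $\tO(\log^* N)$ samples, or does replicability cost quadratically more than privacy for these problems?
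\end{tcolorbox}

We show that $\tO(\log^* N)$ samples suffice. We also determine how the domain size interacts with the accuracy and replicability parameters.

\paragraph{Connection to composition.}
Banihashem, Bateni, Esfandiari, Goudarzi, and Hajiaghayi~\cite{BBE26} proved that problems with replicable sample complexities $n_1,\dots,n_k$ can be solved together from $\tO(\sum_i n_i)$ samples. They make the output distribution of each step close to an ideal one, with a tolerance matched to the difficulty of that step. The tolerances add in squares, and one application of correlated sampling then yields exact agreement. We apply this idea inside a single problem. Our steps are adaptive, but their outcomes are never released, so the quadratic lower bound of \cite{BBE26} for interactive composition does not apply.

Our contributions are the following.
\begin{itemize}
\item We give a $\rho$-replicable interior point algorithm that uses $\tO(\log^* N/\rho^2)$ samples.
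\item We derive algorithms for approximate medians and thresholds in which $\log^* N$ is multiplied by $1/\alpha$ rather than $1/\alpha^2$.
\item We prove lower bounds that match all three results up to polylogarithmic factors.
\end{itemize}

\section{Our Results}

Throughout, $\tO$ and $\widetilde\Theta$ hide factors polylogarithmic in $\log^* N$, $1/\alpha$, and $1/\rho$. The problems are defined formally in Section~\ref{sec:prelim}.

\subsection{Replicable Interior Points}

\begin{theorem}[Main Theorem]\label{thm:main}
There is an absolute constant $c>0$ such that for all $N\ge2$ and $\rho\in(0,1/2]$ there is a $\rho$-replicable algorithm with sample complexity
\[
O\left(\frac{\log^* N}{\rho^2}\,\log^{10}\frac{\log^* N}{\rho}\right)
\]
and the following guarantee. For every distribution $D$ on $\{0,\dots,N-1\}$, with probability at least $1-\rho$, its output $y$ satisfies $D(\le y)\ge c$ and $D(\ge y)\ge c$.
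\end{theorem}

\paragraph{Why composing the levels is not enough.}
The private algorithms of \cite{KLM20,CLN23} place the data on the leaves of a binary tree and follow a heavy path. They replace each point by the depth at which it leaves the path, and then recurse, for $L\approx\log^* N$ levels. On the way back, a depth identifies a node of the path, and the algorithm picks one of the two ends of that node. Each of these $L$ decisions may rest on only a $1/L$ fraction of the data, so each may have sample complexity $L$. Even optimal composition then gives $L^2$.

\paragraph{Our approach.}
We reduce the total to $\tO(L)$ in three steps.

First, we define a measure at every level of the recursion that depends only on $D$. We replace the heavy path embedding by a monotone map on multisets, and average over subsamples of a random rate. The resulting counts are self-bounding, so they can be estimated almost as accurately as binomial counts, regardless of the depth of the recursion.

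Second, we assign a cost to each sequence of decisions. Roughly, a decision supported by mass $\mu$ costs $1/\mu$. By following two random points through the recursion, we show that some sequence has total cost $\tO(L)$.

Third, we select one of the cheap sequences stably. There are $2^L$ sequences, which is too many for a single selection. We instead split the levels in half and select two things: a division of the cost budget, and a partial assignment that decouples the halves. Only polynomially many choices turn out to be relevant. Each selection contributes a squared Hellinger error proportional to its budget, and the budgets add up along the recursion.

\paragraph{Applications.}
Binary search with Theorem~\ref{thm:main} as the pivot rule gives the following.

\begin{theorem}\label{thm:apps}
For $\alpha,\rho\in(0,1/2)$, there are $\rho$-replicable algorithms with failure probability at most $\rho$ that
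\begin{enumerate}
\item find an $\alpha$-approximate median from $\tO\big(\frac{\log^* N}{\alpha\rho^2}+\frac1{\alpha^2\rho^2}\big)$ samples;
\item properly learn thresholds to error $\alpha$ from $\tO\big(\frac{\log^* N}{\alpha\rho^2}\big)$ samples.
\end{enumerate}
\end{theorem}

These results concern sample complexity only. We make no claim of computational efficiency.

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $N$ be larger than an absolute constant, $\rho\le1/20$, and $\alpha\le1/10$. A $\rho$-replicable algorithm with failure probability at most $1/20$ needs
\[
\Omega\Big(\frac{\log^* N}{\rho^2}\Big),\qquad
\Omega\Big(\frac{\log^* N}{\alpha\rho^2}+\frac1{\alpha^2\rho^2}\Big),\qquad
\Omega\Big(\frac{\log^* N}{\alpha\rho^2}\Big)
\]
samples for interior points, $\alpha$-approximate medians, and proper learning of thresholds, respectively.
\end{theorem}

\paragraph{Proof sketch.}
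Ramsey's theorem provides $\Theta(\log^* N)$ points such that the algorithm rarely answers near a point of weight zero. A replicable algorithm must then agree on one element of the support. We vary each weight separately and add up the probabilities that the chosen element changes.

\begin{table}[h]
\centering
\caption{The previous bounds apply the reduction of \cite{BGH23} to \cite{CLN23}.}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\toprule
\textbf{Problem}&\textbf{Previous upper bound}&\textbf{This work}\\
\midrule
Interior point&$\tO\big((\log^* N)^2/\rho^2\big)$&$\widetilde\Theta\big(\log^* N/\rho^2\big)$\\
Approximate median&$\tO\big((\log^* N)^2/(\alpha^2\rho^2)\big)$&$\widetilde\Theta\big(\log^* N/(\alpha\rho^2)+1/(\alpha^2\rho^2)\big)$\\
Thresholds (proper)&$\tO\big((\log^* N)^2/(\alpha^2\rho^2)\big)$&$\widetilde\Theta\big(\log^* N/(\alpha\rho^2)\big)$\\
\bottomrule
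\end{tabular}
\end{table}

\subsection*{Organization}
Sections~\ref{sec:related} and~\ref{sec:prelim} cover related work and preliminaries. Section~\ref{sec:upper} proves Theorems~\ref{thm:main} and~\ref{thm:apps}, and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. Three auxiliary lemmas are proved in Section~\ref{sec:omitted}.

\section{Related Work}\label{sec:related}

\paragraph{Replicability.}
An essentially equivalent notion was defined independently by Ghazi, Kumar, and Manurangsi~\cite{GKM21}, who converted replicable algorithms into private ones. Together with the private lower bounds, this conversion shows that $\widetilde\Omega(\log^* N)$ samples are needed for constant $\rho$. The coin problem of \cite{ILPS22} gives the term $1/(\alpha^2\rho^2)$ for medians. Our derivative argument in Section~\ref{sec:lower} extends their proof to many coordinates. The paper \cite{BBE26} improves the dependence of threshold learning on the failure probability, while keeping the factor $(\log^* N)^3$. It also cites a 2026 work of Banihashem et al.\ on replicable median estimation. We were unable to consult that work, and our comparisons do not cover it.

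\paragraph{Private thresholds.}
Recursion on the depths of a binary tree goes back to \cite{BNS13,BNSV15}. Embedding along a heavy path, and lifting a depth to an end of a node, are ideas of Kaplan et al.~\cite{KLM20}, refined in \cite{CLN23}. Our use of homogeneous sets follows Alon, Livni, Malliaris, and Moran~\cite{ALMM19}. Dharangutte and Sanyal~\cite{DS26} recently sharpened the private lower bound by a factor of $\log\log^* N$. Their generic private learner also averages a monotone quantity over subsamples, in order to obtain privacy.

\paragraph{Composition and selection.}
Our composition scheme is that of \cite{BBE26}, which is phrased in terms of perfect generalization. We use Hellinger distance because our tolerances are themselves chosen adaptively, as in privacy filters~\cite{FZ21}. Hellinger distance was combined with correlated sampling earlier, in work on parallel repetition~\cite{BHH08}. Our selection rule is a variant of the exponential mechanism~\cite{MT07} with polynomial weights, as in \cite{EMMZ20}. Like the choosing mechanism of \cite{BNS13}, it pays only for candidates with a nontrivial score.

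\section{Preliminaries}\label{sec:prelim}

Logarithms written $\log$ are to base two. Let $X=\{0,\dots,N-1\}$, and write $D(\le y)$ for $\Pr_{x\sim D}[x\le y]$.

\paragraph{Problems.}
A point $y$ is an \emph{interior point} of $D$ if $D(\le y)$ and $D(\ge y)$ are both positive. It is an \emph{$\alpha$-approximate median} if both are at least $1/2-\alpha$. The \emph{thresholds} are the functions $h_y(x)=\mathbf 1[x\le y]$ for $-1\le y<N$. A proper learner receives samples labeled by an unknown threshold, and must output $y$ such that $h_y$ has error at most $\alpha$.

\begin{definition}[Replicability \cite{ILPS22}]
An algorithm $\cA$ with random string $\xi$ is $\rho$-replicable if, for every distribution $D$ and independent $S,S'\sim D^n$, we have $\Pr[\cA(S;\xi)\ne\cA(S';\xi)]\le\rho$.
\end{definition}

\paragraph{Distances and concentration.}
The squared Hellinger distance is
\[
H^2(P,Q)=1-\sum_y\sqrt{P(y)Q(y)}=\tfrac12\big\|\sqrt P-\sqrt Q\big\|_2^2,
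\]
and $\TV(P,Q)\le\sqrt2\,H(P,Q)$. We use two known results.

\begin{lemma}[Correlated sampling \cite{Bro97,Hol07}]\label{lm:cs}
For every finite set $Y$ there is a map $\mathrm{CS}$ such that, for all distributions $P,Q$ on $Y$, the variable $\mathrm{CS}(P,\xi)$ has law $P$ and $\Pr_\xi[\mathrm{CS}(P,\xi)\ne\mathrm{CS}(Q,\xi)]\le2\,\TV(P,Q)$.
\end{lemma}

\begin{lemma}[Self-bounding functions \cite{MR06}]\label{lm:mr}
Let $f\ge0$ be a function of $n$ independent variables, and let $f_i$ be a function that does not depend on the $i$-th variable. Suppose that $0\le f-f_i\le1$ for all $i$ and $\sum_i(f-f_i)\le af+b$, where $a\ge1$ and $b\ge0$. Then, with $\mu=\E f$, for every $t>0$,
\[
\Pr[|f-\mu|\ge t]\le2\exp\Big(-\frac{t^2}{2(a\mu+b+at)}\Big).
\]
\end{lemma}

\section{Replicable Interior Points}\label{sec:upper}

Let $n$ be the sample size. Set $h_0=\lceil\log N\rceil+\lceil\log n\rceil$ and $h_{j+1}=\lceil\log h_j\rceil$, and let $L$ be the first index with $h_L=0$. Define
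\[
k=\lceil5\log n\rceil,\qquad m=\frac n{k+2},\qquad \kappa=15k,\qquad M=16k.
\]
We choose $n$ so that
\begin{equation}\label{eq:n}
n\ge c_1k^9L/\rho^2
\end{equation}
for a sufficiently large absolute constant $c_1$. Since $L=O(\log^* N+\log n)$, this is possible within the bound of Theorem~\ref{thm:main}. The constants hidden in the analysis below do not depend on $c_1$.

\subsection{Tools for Composition}

The first tool is the form of composition that we need. It allows the error of a step to depend on earlier outcomes.

\begin{lemma}\label{lm:compose}
Let $P$ and $\widehat P$ be two random walks from the root to a leaf of a finite tree, with transition laws $P_v$ and $\widehat P_v$ at node $v$. Suppose that $\sum_vH^2(P_v,\widehat P_v)\le\sigma$ along every root-to-leaf path that has positive probability under $P$. Then the two laws of the final leaf have squared Hellinger distance at most $\sigma$.
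\end{lemma}

The second tool is a selection rule. Given a score for each element of a finite set, $\Select$ first clips the scores to $[-1,1]$. Writing $q$ for the clipped score, it returns a candidate with probability proportional to $\max(q,0)^{2k}$. If no score is positive, it returns a fixed candidate.

\begin{lemma}\label{lm:select}
Let $q$ and $\widehat q$ be clipped scores with $\|q-\widehat q\|_\infty\le\eta$. Suppose that $\max q=1$ and that at most $4^k$ candidates have $q>-1$. Then the output laws of $\Select$ on $q$ and on $\widehat q$ have squared Hellinger distance $O(k^2\eta^2)$.
\end{lemma}

Both lemmas are proved in Section~\ref{sec:omitted}.

\subsection{Level Measures}

Let $X_j=\{0,\dots,2^{h_j}-1\}$. We view $X_j$ as the leaves of a complete binary tree, called the tree of level $j$, and identify a node with its interval of leaves. The depth of an internal node of level $j$ is an element of $X_{j+1}$.

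To break ties, append $\lceil\log n\rceil$ independent uniform low-order bits to each sample. This gives an i.i.d.\ sample $S$ from a distribution $D_0$ on $X_0$ whose atoms have mass at most $1/n$. Set
\[
\tau=\frac1{200L},\qquad C=\Big\lfloor\frac{m\tau}{80}\Big\rfloor,\qquad\theta=\frac C{4n}.
\]
By \eqref{eq:n}, we have $C\ge100k$, $1/n\le\theta\le\tau/5$, and $1/\theta=O(kL)$.

We map a multiset $T$ on $X_j$ to a multiset $\Phi(T)$ on $X_{j+1}$ as follows. An internal node whose children contain $x$ and $y$ points of $T$ \emph{emits}
\[
\min(x,C)+\min(y,C)-\min(x+y,C)
\]
copies of its depth, and $\Phi(T)$ consists of all emitted points. If $x\ge C$, the node emits exactly $\min(y,C)$ copies.

\begin{lemma}\label{lm:monotone}
Adding one point to $T$ either leaves $\Phi(T)$ unchanged or adds one point to it.
\end{lemma}

\begin{proof}
For a node $v$ containing the new point, let $\delta_v$ indicate that $v$ previously contained fewer than $C$ points. If $v'$ is the child of $v$ containing the point, the emission of $v$ changes by $\delta_{v'}-\delta_v\ge0$. These changes telescope to at most one, and no other node is affected.
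\end{proof}

For a multiset $T$ on $X_0$, let $T^{(j)}$ be the result of applying $\Phi$ a total of $j$ times. Draw a rate $p\in[0,1]$ with density $(k+1)(1-p)^k$, and form $T$ by keeping each point of $S$ independently with probability $p$. For $A\subseteq X_j$, define
\[
\widehat\nu_j(A)=\E\big[T^{(j)}(A)\mid S\big],\qquad \nu_j(A)=\E\big[T^{(j)}(A)\big],
\]
where $T^{(j)}(A)$ counts the points in $A$. The \emph{empirical} measure $\widehat\nu_j$ can be computed from $S$. The \emph{ideal} measure $\nu_j$ depends only on $D$. Since $\E p=1/(k+2)$, we have $\nu_0=mD_0$, and Lemma~\ref{lm:monotone} gives $\nu_j(X_j)\le m$.

Call $S$ \emph{typical} if $\big|\sqrt{\widehat\nu_j(A)}-\sqrt{\nu_j(A)}\big|\le\kappa$ for every $j<L$ and every interval $A\subseteq X_j$. The next lemma is proved in Section~\ref{sec:omitted}.

\begin{lemma}\label{lm:typical}
The sample $S$ is typical with probability at least $1-1/n$.
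\end{lemma}

\subsection{Chains and Their Costs}

The definitions below use the ideal measures. A hat denotes the same object defined from the empirical measures.

\paragraph{Lifts.}
The \emph{heavy path} $v_j^0,\dots,v_j^{h_j}$ of level $j$ starts at the root and always moves to the child of larger $\nu_j$-mass, with ties broken to the left. Let $u_j^d$ be the child of $v_j^d$ that is off the path.

A \emph{cut} of level $j$ is an integer $z\in\{0,\dots,|X_j|\}$. It separates the points $x<z$ from the points $x\ge z$. A node $\{x,\dots,y\}$ has the two \emph{boundary} cuts $x$ and $y+1$. For a cut $z$ of level $j+1$, let $\Lambda_j(z,0)$ and $\Lambda_j(z,1)$ be the left and right boundaries of $v_j^{\min(z,h_j)}$. The first is nondecreasing in $z$, and the second is nonincreasing.

A cut $z_b$ of level $b$ and bits $s_a,\dots,s_{b-1}$ determine a \emph{chain} of cuts by $z_j=\Lambda_j(z_{j+1},s_j)$ for $a\le j<b$.

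\paragraph{Costs.}
The \emph{margin} of a cut $z$ of level $j+1$ measures how clearly the heavy path of level $j$ is determined down to depth $z$:
\[
g_{j+1}(z)=\min_{0\le d<z}\Big(\sqrt{\nu_j(v_j^{d+1})}-\sqrt{\nu_j(u_j^d)}\Big)\quad\text{if }1\le z\le h_j,
\]
and $g_{j+1}(z)=0$ otherwise. At level $0$, we set
\[
g_0(z)=\sqrt{\frac{\min\{\nu_0(<z),\,\nu_0(\ge z)\}}{kL}}.
\]
Let $\cost_j(z)=g_j(z)^{-2}\in(0,\infty]$. For every finite $\gamma$, the set $\{z:\cost_j(z)\le\gamma\}$ is an interval, possibly empty.

\paragraph{Anchors.}
An \emph{anchor} is a triple $\omega=(\ell,v,z_\ell)$, where $v$ is an internal node of level $\ell<L$ and $z_\ell$ is a boundary of a child of $v$. Its margin $g(\omega)$ is the square root of the smaller of the $\nu_\ell$-masses of the two children. Its \emph{value} is
\[
V(\omega)=g(\omega)^{-2}+\min_{s_0,\dots,s_{\ell-1}}\ \sum_{j=0}^{\ell}\cost_j(z_j).
\]
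The following lemma is the main structural fact. We prove it in Section~\ref{sec:cheap}.

\begin{lemma}\label{lm:cheap}
There is an absolute constant $c_2$ such that, for every $D$, some anchor has value at most $B_0:=c_2kL/m$.
\end{lemma}

By \eqref{eq:n}, we have $12B_0\le1/(16\kappa^2)$. We next show that a typical sample evaluates cheap chains accurately.

\begin{lemma}\label{lm:robust}
Let $S$ be typical and let $B\le12B_0$.
\begin{enumerate}
\item Let $z_b=\widehat z_b$ be a cut whose ideal or empirical cost is at most $12B_0$, and fix bits $s_a,\dots,s_{b-1}$. Put $\Sigma=\sum_{j=a}^{b-1}\cost_j(z_j)$. If $\min(\Sigma,\widehat\Sigma)\le B$, then $z_j=\widehat z_j$ for all $a\le j<b$, and $|\Sigma-\widehat\Sigma|=O(\kappa B^{3/2})$.
\item Every anchor satisfies $|\min(V(\omega),B)-\min(\widehat V(\omega),B)|=O(\kappa B^{3/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that ideal and empirical margins differ by at most $2\kappa$. This is immediate for anchors and at level $0$. Consider a cut $z$ of level $j+1$ with $1\le z\le h_j$. If the two heavy paths agree down to depth $z$, the bound holds term by term. Otherwise they part at a depth $d<z$. There, the difference between the square roots of the children's masses changes sign while moving by at most $2\kappa$, so both margins lie in $[0,2\kappa]$. This also shows that $\Lambda_j(z,\cdot)=\widehat\Lambda_j(z,\cdot)$ whenever either margin of $z$ exceeds $2\kappa$.

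For the first part, assume $\Sigma\le B$; the other case is symmetric. Every margin in the sum is at least $B^{-1/2}\ge4\kappa$, and one of the margins of $z_b$ is at least $4\kappa$. By downward induction, the two chains coincide. Each empirical margin in the sum is within a factor $1\pm2\kappa\sqrt B$ of the ideal one, where $2\kappa\sqrt B\le1/2$. Hence $\widehat\Sigma=(1\pm O(\kappa\sqrt B))\Sigma$.

For the second part, apply the same argument to each choice of bits, with $g(\omega)^{-2}$ and $\cost_\ell(z_\ell)$ included in the sum, and take the minimum.
\end{proof}

\subsection{The Algorithm}

The algorithm selects an anchor and then fixes the bits of a chain by a recursive procedure $\Fill(a,b,B)$. When this procedure is called, the bits $s_b,\dots,s_{\ell-1}$ are already fixed, so $z_b$ is determined. Some bits with indices in $[a,b)$ may also be fixed, and \emph{all assignments below are required to respect them}. The call is \emph{feasible} if some assignment of $s_a,\dots,s_{b-1}$ has $\sum_{j=a}^{b-1}\cost_j(z_j)\le B$.

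Let $\Delta=B/M$. If $b-a\ge2$, let $r=\lceil(a+b)/2\rceil$. For an assignment $t=(s_r,\dots,s_{b-1})$ of the upper half, define
\[
\up(t)=\min\Big\{3M,\ \frac1\Delta\sum_{j=r}^{b-1}\cost_j(z_j)\Big\},\qquad
\low(t)=\min\Big\{3M,\ \frac1\Delta\min_{s_a,\dots,s_{r-1}}\sum_{j=a}^{r-1}\cost_j(z_j)\Big\}.
\]
A \emph{candidate} is a pair $(w,i)$, where $i\in\{0,\dots,M\}$ and $w=(s_r,\dots,s_{r+|w|-1})$ is a possibly empty prefix of such an assignment. With $t$ ranging over the assignments that extend $w$, let
\begin{align*}
\good(w,i)&=\min_t\ \max\{\low(t)-i,\ \up(t)-(M-i+1)\},\\
\bad(w,i)&=\max_t\ \min\{\low(t)-i,\ 3M-\up(t)\}.
\end{align*}
Write $w^-$ for $w$ without its last bit. The score of the candidate is
\begin{equation}\label{eq:score}
\min\big\{1-\good(w,i),\ \ 6-\bad(w,i),\ \ \bad(w^-,i)-4\big\},
\end{equation}
where the third term is omitted if $w$ is empty.

The first term asks that some extension of $w$ fit the proposed division of the budget. The second asks that every reasonably cheap extension leave the lower half feasible. The third asks that $w$ be no longer than necessary, which limits the number of relevant candidates.

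\begin{algorithm}[H]
\caption{Selecting an interior point from the level measures}\label{alg:main}
\SetKwProg{Proc}{Procedure}{}{}
Choose an anchor $\omega=(\ell,v,z_\ell)$ by $\Select$ with score $2-V(\omega)/B_0$\;
\lIf{$\ell>0$}{$\Fill(0,\ell,2B_0)$}
\Return $\min\{N-1,\lfloor z_0/2^{\lceil\log n\rceil}\rfloor\}$\;
\BlankLine
\Proc{$\Fill(a,b,B)$}{
\eIf{$b=a+1$}{
Fix $s_a$ by $\Select$ with score $M+1-\cost_a(z_a)/\Delta$\;
}{
Choose $(w,i)$ by $\Select$ with score \eqref{eq:score}, and fix the bits of $w$\;
$\Fill(r,b,(M-i+2)\Delta)$\;
$\Fill(a,r,(i+6)\Delta)$\;
}
}
\end{algorithm}

The \emph{ideal run} executes Algorithm~\ref{alg:main} with the measures $\nu_j$, and the \emph{empirical run} executes it with $\widehat\nu_j$. The recursion has at most $1+\lceil\log L\rceil\le k$ layers, and $(1+8/M)^k\le2$. We begin by analyzing the ideal run.

\begin{lemma}\label{lm:candidates}
In a feasible call, some candidate has score at least $1$, and at most $4^k$ candidates have score greater than $-1$.
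\end{lemma}

\begin{proof}
Both statements are clear when $b=a+1$, so assume $b-a\ge2$.

Let $t^*$ be the upper half of an assignment of cost at most $B$, and let $i=\lceil\low(t^*)\rceil$. Since $\up(t^*)+\low(t^*)\le M$, every prefix $w$ of $t^*$ has $\good(w,i)\le0$. Also $\bad(t^*,i)\le0$. The shortest prefix of $t^*$ with $\bad(w,i)\le5$ therefore has score at least $1$.

Now let $(w,i)$ have score greater than $-1$, with $w$ nonempty. Then $\good(w,i)<2$ and $\bad(w^-,i)>3$. Thus $w^-$ has extensions $t$ and $t'$ with $\low(t)<i+2$ and $\low(t')>i+3$. Complete both by the bits $s_a,\dots,s_{r-1}$ that attain $\low(t)$, and call the resulting chains $z$ and $z'$. On the levels in $[a,r)$, the first chain costs less than $2B$, and the second exceeds it by more than $\Delta$. Hence there are a level $j\in[a,r)$ and a multiple $\gamma\in[0,3B]$ of $\Delta/L$ with
\[
\cost_j(z_j)\le\gamma<\cost_j(z'_j).
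\]
For a binary word $\sigma$, let $Z(\sigma)$ be the set of cuts of level $j$ obtained by lifting an arbitrary cut of level $j+|\sigma|$ along $\sigma$. For $\sigma=(s_j,\dots,s_{r-1},w^-)$, this set contains both $z_j$ and $z'_j$. So it meets both the interval $\{\cost_j\le\gamma\}$ and its complement.

We claim that, given $j$, $\gamma$, and a length, at most two words have this property. Take two distinct words of the same length, and consider the lowest level at which they differ. At that level, one word produces only left boundaries of nodes on the heavy path, and the other produces only right boundaries. These nodes are nested, so every left boundary precedes every right boundary. Below that level, both words apply the same monotone maps. Therefore all of one set $Z(\sigma)$ lies weakly to the left of all of the other. At most one of the sets can then cross a given end of the interval, which proves the claim.

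There are at most $L$ choices of $j$, $3ML+1$ choices of $\gamma$, and $L$ lengths. The level $j$ and the word $\sigma$ determine $w^-$. So the number of candidates with score greater than $-1$ is at most $(M+1)\big(1+4L^2(3ML+1)\big)\le n^{10}\le4^k$.
\end{proof}

\begin{lemma}\label{lm:fill}
In the ideal run, a feasible call $\Fill(a,b,B)$ makes only feasible recursive calls. It always returns with
\[
\sum_{j=a}^{b-1}\cost_j(z_j)\le(1+8/M)^{1+\lceil\log(b-a)\rceil}B\le2B.
\]
\end{lemma}

\begin{proof}
We use induction on $b-a$. By Lemma~\ref{lm:candidates}, the selected candidate has a positive score. If $b=a+1$, this means that $\cost_a(z_a)<B+\Delta$.

Otherwise, $\good(w,i)<1$, so the first recursive call is feasible. By induction it returns an extension $t$ of $w$ with $\up(t)\le2(M+2)$, and hence $3M-\up(t)\ge6$. Since $\bad(w,i)<6$, we get $\low(t)<i+6$, so the second call is feasible too. The two budgets sum to $(1+8/M)B$, and the bound follows.
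\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show that the ideal run is always correct and that the empirical run has nearly the same output distribution.

\paragraph{Correctness of the ideal run.}
By Lemma~\ref{lm:cheap}, some anchor has score at least $1$, so the selected anchor has value less than $2B_0$. The initial call to $\Fill$ is therefore feasible. By Lemma~\ref{lm:fill}, the final chain satisfies
\begin{equation}\label{eq:chain}
\cost_\ell(z_\ell)\le2B_0,\qquad\sum_{j<\ell}\cost_j(z_j)\le4B_0.
\end{equation}
In particular, $\cost_0(z_0)\le4c_2kL/m$. As $\nu_0=mD_0$, both $D_0(<z_0)$ and $D_0(\ge z_0)$ are at least $c:=1/(4c_2)$. Removing the appended bits gives an output $y$ with $D(\le y)\ge c$ and $D(\ge y)\ge c$.

\paragraph{Error of one selection.}
Fix a typical $S$. The candidate sets and budgets depend only on earlier selections, so the two runs are random walks on the same finite tree. Fix a complete sequence of selections that has positive probability in the ideal run. By \eqref{eq:chain} and Lemma~\ref{lm:robust}, it defines the same chain, and hence the same output, in both runs.

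Consider first the selection of the anchor. If an anchor has ideal score greater than $-1$, both children of its node have mass at least $1/(3B_0)\ge1$. A tree of total mass at most $m$ has at most $m$ such nodes, so there are at most $3Lm\le4^k$ such anchors. By Lemma~\ref{lm:robust} with $B=3B_0$, the clipped scores differ by $O(k\sqrt{B_0})$. Lemma~\ref{lm:select} bounds the squared Hellinger error by $O(k^4B_0)$.

Next consider a call $\Fill(a,b,B)$. The budgets in any one layer of the recursion sum to at most $4B_0$, so $3B\le12B_0$. We claim that the clipped scores differ by at most
\[
\eta=O(\kappa B^{3/2}/\Delta)=O(k^2\sqrt B).
\]
When $b=a+1$, this follows directly from Lemma~\ref{lm:robust} applied with $3B$. Otherwise, that lemma gives $|\up(t)-\widehat{\up}(t)|\le\eta$ for every $t$, and there are two cases.
\begin{itemize}
\item If $\up(t)=\widehat{\up}(t)=3M$, then in both runs the term for $t$ is at least $2$ in $\good$ and at most $0$ in $\bad$.
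\item Otherwise, $t$ leads to the same cut $z_r$ in both runs, and one of its two costs is at most $3B$. Applying Lemma~\ref{lm:robust} again, from $z_r$, gives $|\low(t)-\widehat{\low}(t)|\le\eta$.
\end{itemize}
Thus $\min(\good,2)$ and $\max(\bad,0)$ change by at most $\eta$. Substituting these truncated quantities into \eqref{eq:score} does not alter the clipped score, so the claim follows. By Lemmas~\ref{lm:select} and~\ref{lm:candidates}, this selection has squared Hellinger error $O(k^6B)$.

\paragraph{Composition.}
The budgets of all calls sum to at most $4kB_0$. By Lemma~\ref{lm:compose}, the squared Hellinger distance between the two laws of the sequence of selections is
\[
O(k^7B_0)=O(k^9L/n).
\]
For large enough $c_1$ in \eqref{eq:n}, the output laws are therefore within total variation distance $\rho/8$.

\paragraph{Replicability.}
Let $P^*$ be the output law of the ideal run. Let $\widehat P$ be the output law of the empirical run given the original sample, averaged over the appended bits. By Lemma~\ref{lm:typical} and convexity,
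\[
\E\,\TV(\widehat P,P^*)\le\rho/8+1/n\le\rho/4.
\]
The final algorithm returns $\mathrm{CS}(\widehat P,\xi)$. It fails with probability at most $\rho/4$. By Lemma~\ref{lm:cs} and the triangle inequality, two executions disagree with probability at most $2(\rho/4+\rho/4)=\rho$.
\end{proof}

\subsection{Application: Approximate Medians}

Both applications maintain an interval $I$, initially $X$, for at most $R=O(\log(1/\alpha))$ rounds. A \emph{pivot} is the result of applying Theorem~\ref{thm:main} to $D$ conditioned on $I$. Removing the pivot and everything on one side of it multiplies $D(I)$ by at most $1-c$.

Every subroutine uses fresh samples and fresh shared randomness. Its replicability parameter and failure probability are $\rho'=\rho/(10R)$. When $D(I)\ge\alpha/4$, a batch of $\tO(\log^* N/(\alpha\rho^2))$ samples contains enough points of $I$ to compute a pivot, except with probability $\rho'$. Each round calls at most four subroutines, and two executions hold the same interval for as long as these calls agree. A union bound thus gives $\rho$-replicability and failure probability at most $\rho$. It remains to describe the rounds, assuming that no subroutine fails.

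\begin{proof}[Proof of Theorem~\ref{thm:apps}, part 1]
In each round, compute a pivot $y$ and estimate $D(\le y)$ and $D(\ge y)$ to within $\alpha/4$. This can be done replicably with $\tO(1/(\alpha^2\rho^2))$ samples \cite[Theorem 2.3]{ILPS22}. If the first estimate is below $1/2-\alpha/2$, remove the points $x\le y$ from $I$. Otherwise, if the second is below $1/2-\alpha/2$, remove the points $x\ge y$. Otherwise output $y$, which is an $\alpha$-approximate median.

The mass on either side of $I$ never exceeds $1/2-\alpha/4$. Hence $D(I)\ge\alpha/2$ throughout, and the algorithm stops within $R$ rounds.
\end{proof}

\subsection{Application: Learning Thresholds}

\begin{proof}[Proof of Theorem~\ref{thm:apps}, part 2]
We use the following test. Declare an event \emph{large} if its frequency among $s$ samples exceeds a shared threshold drawn uniformly from $[0.3\alpha,0.45\alpha]$, and \emph{small} otherwise. By Chebyshev's inequality, except with probability $O(1/(\alpha s))$, a large event has probability at least $\alpha/4$ and a small event has probability at most $\alpha/2$. If the event has probability at most $\alpha$, two independent frequencies differ by $O(\sqrt{\alpha/s})$ in expectation, so the answers disagree with probability $O(1/\sqrt{\alpha s})$. If it has larger probability, a disagreement requires an error. Thus $s=\tO(1/(\alpha\rho^2))$ suffices.

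We maintain the invariant that the target labels all points left of $I$ by $1$ and all points right of $I$ by $0$. If the event $x\in I$ is small, output the threshold that equals $1$ exactly to the left of $I$. Otherwise compute a pivot $y$. If the event ``$x\ge y$ and the label is $1$'' is large, remove the points $x\le y$ from $I$. Otherwise, if the event ``$x\le y$ and the label is $0$'' is large, remove the points $x\ge y$. Otherwise output $h_y$.

Both removals preserve the invariant, and both outputs have error at most $\alpha$. Pivots are computed only when $D(I)\ge\alpha/4$, so the algorithm stops within $R$ rounds. The replicability argument does not use realizability.
\end{proof}

\subsection{Existence of a Cheap Chain}\label{sec:cheap}

We now prove Lemma~\ref{lm:cheap}. We follow the points of $X_0$ through the levels until they reach a node with two massive children. We then find two points that are rarely close to the bottom of a heavy path, and build a chain that separates them at every level.

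\paragraph{Following the points.}
We define sets $X_0=K_0\supseteq K_1\supseteq\cdots$ and maps $f_j:K_j\to X_j$, where $f_0$ is the identity. Let
\[
\mu_j(A)=D_0\{x\in K_j:f_j(x)\in A\}.
\]
We maintain the invariant that every atom of $\mu_j$ has mass at most $\theta$.

Suppose that $D_0(K_j)\ge0.96$. The invariant then forces $j<L$. Let $d_j$ be the largest $d$ with $\mu_j(v_j^d)\ge\tau$. Since $\theta<\tau$, we have $d_j<h_j$. Call $v_j^d$ \emph{balanced} if $d\le d_j$ and $\nu_j(u_j^d)\ge\nu_j(v_j^{d+1})/4$. Classify each $x\in K_j$ as follows.
\begin{itemize}
\item It \emph{stops} if $f_j(x)$ lies in a balanced node, or in some $u_j^d$ with $\mu_j(u_j^d)>\theta$.
\item It is \emph{dropped} if it does not stop and $f_j(x)\in v_j^{d_j}$.
\item Otherwise $f_j(x)\in u_j^d$ for a unique $d<d_j$. We put $x$ in $K_{j+1}$ and set $f_{j+1}(x)=d$.
\end{itemize}
The invariant is preserved. The mass dropped at level $j$ is at most $\mu_j(v_j^{d_j+1})+\theta\le2\tau$. Let $J\le L$ be the first index with $D_0(K_J)<0.96$.

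\begin{claim}\label{cl:dom}
For every $j<J$, we have $\nu_j\ge0.9\,m\,\mu_j$ pointwise.
\end{claim}

\begin{proof}
Let $T$ be the random subsample in the definition of $\nu_j$, and let $T_{-i}$ be $T$ without the $i$-th sample point. Let $E_i$ be the event that the following hold for all $j<J$.
\begin{enumerate}
\item[(a)] At least $C$ points of $T_{-i}\cap K_j$ are mapped by $f_j$ into $v_j^{d_j}$.
\item[(b)] Fewer than $C$ points of $T_{-i}\cap K_j$ are mapped into any one $u_j^d$ with $\mu_j(u_j^d)\le\theta$.
\end{enumerate}
Condition on a rate $p\ge p_0:=1/(20(k+2))$. The count in (a) is binomial with mean at least $(n-1)p_0\tau\ge2C$. For (b), pack the relevant nodes of level $j$ into at most $1/\theta+1\le n+1$ groups, each of mass at most $2\theta$. The count in each group is binomial with mean at most $C/2$. By Chernoff bounds, $E_i$ fails with probability at most $L(n+2)e^{-C/6}\le0.05$.

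Suppose that some $E_i$ holds. We show by induction that $T^{(j)}$ contains the multiset $f_j(T\cap K_j)$. This is clear for $j=0$. Let $d$ be in the range of $f_{j+1}$, so that $d<d_j$ and $\mu_j(u_j^d)\le\theta$. By (a) and the induction hypothesis, $T^{(j)}(v_j^{d+1})\ge C$. So $v_j^d$ emits $\min(T^{(j)}(u_j^d),C)$ copies of $d$. By (b) and the induction hypothesis, this is at least the number of points of $T\cap K_j$ mapped into $u_j^d$. This completes the induction.

Consequently, for $y\in X_j$, the count $T^{(j)}(y)$ is at least the number of indices $i$ such that $E_i$ holds and the $i$-th point is kept, lies in $K_j$, and is mapped to $y$. Given $p$, the event $E_i$ is independent of the $i$-th point and of whether it is kept. Hence
\[
\nu_j(y)\ge0.95\,n\,\mu_j(y)\,\E\big[p\,\mathbf 1[p\ge p_0]\big]\ge0.95^2\,m\,\mu_j(y).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:cheap}]
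For $x\in K_{j+1}$, let $R_j(x)=\mu_j\big(v_j^{f_{j+1}(x)}\big)$. The \emph{load} of $x$ is the sum of $1/R_j(x)$ over all $j<J$ with $x\in K_{j+1}$. Level $j$ contributes at most
\[
\sum_{d<d_j}\frac{\mu_j(u_j^d)}{\mu_j(v_j^d)}\le\sum_{d<d_j}\ln\frac{\mu_j(v_j^d)}{\mu_j(v_j^{d+1})}\le\ln\frac1\tau
\]
to the expected load under $D_0$. Call $x$ \emph{generic} if its load is at most $200L\ln(1/\tau)=O(kL)$ and both $D_0(\le x)$ and $D_0(\ge x)$ are at least $1/400$. By Markov's inequality, the points that are not generic have mass at most $1/200+2/400=0.01$.

\emph{The anchor.} The dropped points have total mass at most $2\tau L=0.01$. So the points that stop have mass more than $0.03$, and some generic $x$ stops at a level $\ell<J$. We claim that $f_\ell(x)$ lies in a child $v'$ of a node $v$ such that $\nu_\ell(v')\le0.8m$ and both children of $v$ have $\nu_\ell$-mass at least $0.9m\theta$.
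\begin{itemize}
\item If $f_\ell(x)$ lies in a balanced node $v$, then each child holds between $1/5$ and $4/5$ of $\nu_\ell(v)$. By Claim~\ref{cl:dom}, $\nu_\ell(v)\ge0.9m\tau\ge4.5m\theta$.
\item Otherwise $f_\ell(x)$ lies in some $v'=u_\ell^d$ with $\mu_\ell(v')>\theta$. This is the lighter child of $v=v_\ell^d$, so $0.9m\theta\le\nu_\ell(v')\le m/2$.
\end{itemize}
By Claim~\ref{cl:dom}, $\mu_\ell(v')\le8/9$. Since $D_0(K_\ell)\ge0.96$, some generic $x'\in K_\ell$ has $f_\ell(x')\notin v'$. Let $z_\ell$ be a boundary of $v'$ that separates $f_\ell(x)$ from $f_\ell(x')$. The anchor $\omega=(\ell,v,z_\ell)$ satisfies
\[
g(\omega)^{-2}\le\frac1{0.9m\theta}=O(kL/m).
\]

\emph{The chain.} Let $j<\ell$, and suppose that $z=z_{j+1}$ separates the two images. That is, $f_{j+1}(y)<z\le f_{j+1}(y')$, where $\{y,y'\}=\{x,x'\}$. Then $1\le z<d_j$, and $v_j^z$ contains $f_j(y')$ but not $f_j(y)$. Choose $s_j$ so that the boundary $z_j$ of this node separates these two points.

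The nodes $v_j^d$ with $d<z$ contain $f_j(y')$, and $y'$ does not stop at level $j$. So none of them is balanced, and
\[
g_{j+1}(z)^2\ge\tfrac14\,\nu_j(v_j^z)\ge\tfrac15\,m\,R_j(y').
\]
Thus $\sum_{j=1}^\ell\cost_j(z_j)$ is at most $5/m$ times the sum of the two loads, which is $O(kL/m)$. Finally, $z_0$ separates two generic points, so $\cost_0(z_0)\le400kL/m$. Altogether, $V(\omega)=O(kL/m)$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We use the following form of Ramsey's theorem. Let $\mathrm{twr}_1(x)=x$ and $\mathrm{twr}_{i+1}(x)=2^{\mathrm{twr}_i(x)}$.

\begin{lemma}[\cite{ER52}; see also \cite{ALMM19}]\label{lm:ramsey}
Let $s>d\ge2$ and $q\ge2$. If the $d$-subsets of a set of size at least $\mathrm{twr}_d(3sq\log q)$ are colored with $q$ colors, then there is a subset of size $s$ whose $d$-subsets all have the same color.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
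An $\alpha$-approximate median distinguishes coins of bias $1/2+2\alpha$ and $1/2-2\alpha$. Doing so replicably takes $\Omega(1/(\alpha^2\rho^2))$ samples \cite[Lemma 7.2]{ILPS22}. For the remaining terms, let $\lambda=1$ for interior points, and $\lambda=5\alpha$ for the other two problems. Let $\cA$ be an algorithm that uses $n$ samples. We show that $n=\Omega(d/(\lambda\rho^2))$, where $d=2\lfloor(\log^* N)/4\rfloor$.

\paragraph{The hard distributions.}
Let $Y=\{y_1<\dots<y_d\}\subseteq\{1,\dots,N-2\}$, and let $t\in[0,1]^d$ be nonzero. The distribution $D_{Y,t}$ puts mass $\lambda t_i^2/\|t\|^2$ on $y_i$, and mass $(1-\lambda)/2$ on each of $0$ and $N-1$. For threshold learning, the points $0,y_1,\dots,y_{d/2}$ have label $1$ and the others have label $0$.

Call $t$ \emph{regular} if $\|t\|^2\ge d/4$ and each of the first and second halves of the coordinates contributes at least a quarter of $\|t\|^2$. For large $d$, a uniformly random $t$ is regular with probability at least $0.9$. For regular $t$, in each of the three problems, every valid output lies in $[y_1,y_d]$.

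\paragraph{A homogeneous set.}
Let $t$ be uniform, and let $t^{(i)}$ be $t$ with its $i$-th coordinate set to zero. Color $Y$ by the vector whose $i$-th entry is
\[
\Big\lfloor20d\cdot\Pr_{t,\ \xi,\ S\sim D_{Y,t^{(i)}}^n}\big[\cA(S;\xi)\le y_i\big]\Big\rfloor.
\]
There are at most $(20d+1)^d$ colors. For $s=2d+1$, the size required by Lemma~\ref{lm:ramsey} has iterated logarithm at most $d+\log^* d+O(1)$. So for large $N$ there is a homogeneous set
\[
z_0<x_1<z_1<\dots<x_d<z_d.
\]
Fix $Y=\{x_1,\dots,x_d\}$ and define
\[
p_i(t,\xi)=\Pr_{S\sim D_{Y,t}^n}\big[z_{i-1}<\cA(S;\xi)\le z_i\big].
\]
Replacing $x_i$ by $z_{i-1}$ or by $z_i$ changes neither the color of $Y$ nor the distribution $D_{Y,t^{(i)}}$. This gives the first inequality below, and replicability gives the second:
\begin{equation}\label{eq:lb}
\E\,p_i(t^{(i)},\xi)\le\frac1{20d},\qquad\E\sum_ip_i(1-p_i)\le\rho.
\end{equation}
For regular $t$, two executions agree on a valid output with probability at least $0.9$. Hence $\E_\xi\max_ip_i\ge\E_\xi\sum_ip_i^2\ge0.9$, and so $\Pr_\xi[\max_ip_i\ge1/2]\ge0.8$. Let $G$ be the event that $t$ is regular and $\max_ip_i\ge1/2$. Then $\Pr[G]\ge1/2$.

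\paragraph{Varying one weight.}
The Fisher information of one sample about $t_i$ is $4\lambda\big\|\partial_{t_i}(t/\|t\|)\big\|^2\le4\lambda/\|t\|^2$. By the Cram\'er--Rao inequality, for fixed $\xi$,
\[
|\partial_{t_i}p_i|\le\frac{2\sqrt{\lambda n}}{\|t\|}\sqrt{p_i(1-p_i)}.
\]
Let $\Psi(p)=\int_0^p\sqrt{x(1-x)}\,dx$, so that $\Psi(p)\le p/2$ and $\Psi(1/2)=\pi/16$. If $t$ is regular, then $\|t^{(i)}\|^2\ge d/4-1\ge d/8$. Integrating along the $i$-th coordinate gives
\[
\Psi\big(p_i(t,\xi)\big)\le\frac12\,p_i(t^{(i)},\xi)+\sqrt{\frac{32\lambda n}d}\int_0^1p_i(1-p_i)\,dt_i.
\]
Sum over $i$. The left side is at least $\pi/16$ on $G$, and the right side is always nonnegative. Taking expectations and using \eqref{eq:lb}, we obtain
\[
\frac\pi{32}\le\frac1{40}+\rho\sqrt{\frac{32\lambda n}d}.
\]
Therefore $n=\Omega(d/(\lambda\rho^2))$.
\end{proof}

\section{Omitted Proofs}\label{sec:omitted}

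\subsection{Proof of Lemma~\ref{lm:compose}}

We use induction on the depth of the tree. Let $\delta=H^2(P_v,\widehat P_v)$ for the root $v$. Every child that $P$ reaches with positive probability satisfies the hypothesis with $\sigma-\delta\ge0$. The affinity $1-H^2$ of the two leaf laws is therefore at least
\[
\sum_u\sqrt{P_v(u)\widehat P_v(u)}\,\big(1-(\sigma-\delta)\big)=(1-\delta)\big(1-(\sigma-\delta)\big)\ge1-\sigma.\tag*{\qedsymbol}
\]

\subsection{Proof of Lemma~\ref{lm:select}}

We may assume $k\eta\le1/2$, since $H^2\le1$. Let $x=\max(q,0)^k$ and $\widehat x=\max(\widehat q,0)^k$. Both vectors are nonzero, and both vanish wherever $q=-1$. At any other candidate, with $y=\max(q,1/2)$, we have
\[
|x-\widehat x|\le k\eta\,(y+\eta)^{k-1}\le2e\,k\eta\,y^k\le2e\,k\eta\,(x+2^{-k}).
\]
There are at most $4^k$ such candidates, and $\|x\|_2\ge1$. Hence $\|x-\widehat x\|_2\le4e\,k\eta\,\|x\|_2$. It follows that the unit vectors $x/\|x\|_2$ and $\widehat x/\|\widehat x\|_2$ are within distance $8e\,k\eta$. These vectors are the square roots of the two output laws.\qed

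\subsection{Proof of Lemma~\ref{lm:typical}}

Fix $j$ and a set $A\subseteq X_j$. Let $f=\widehat\nu_j(A)$, and let $f_i$ be the same quantity computed with the $i$-th sample point deleted. Iterating Lemma~\ref{lm:monotone} gives $0\le f-f_i\le1$.

Let $F(p)=\E[T^{(j)}(A)\mid S,p]$, and define $F_i(p)$ likewise with the $i$-th point deleted. The polynomial $F$ is nondecreasing on $[0,1]$, with $F(0)=0$ and $F\le n$. Differentiating with respect to each point's inclusion probability gives $\sum_i(F(p)-F_i(p))=pF'(p)$. Using $p\le1$ and integrating by parts,
\[
\sum_i(f-f_i)\le\int_0^1(k+1)(1-p)^kF'(p)\,dp=k\int_0^1(k+1)(1-p)^{k-1}F(p)\,dp.
\]
The range $p\le1/2$ contributes at most $2kf$. The range $p>1/2$ contributes at most $n(k+1)2^{-k}\le1$. So Lemma~\ref{lm:mr} applies with $a=2k$ and $b=1$. With $\mu=\nu_j(A)$, it shows that
\[
|f-\mu|\le3k\sqrt\mu+10k^2
\]
except with probability $2e^{-k}$. Considering the cases $\sqrt\mu\ge k$ and $\sqrt\mu<k$ separately, this implies $|\sqrt f-\sqrt\mu|\le13k$.

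To cover all intervals, greedily partition $X_j$ into at most $2m+1\le n$ consecutive blocks, each of which is a single point or has $\nu_j$-mass at most $1$. The bound above holds for all unions of consecutive blocks, at all levels, except with probability $2Ln^2e^{-k}\le1/n$. Every interval is sandwiched between two such unions, the inner one possibly empty, whose $\nu_j$-masses differ by at most $2$. The error for every interval is therefore at most $13k+\sqrt2\le\kappa$.\qed

\end{document}
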